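# THE OPTIMAL RATE OF APPROXIMATION BY FLOWS FOR THE EIKONAL EQUATION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A solution of the eikonal equation can be approximated by integrating its cost function along the flow of a learned vector field. The existing estimate for this architecture covers only strong solutions and has no matching lower bound. We determine the optimal rate for all viscosity solutions, with no assumption on caustics or the cut locus. For costs with $r$ bounded derivatives in dimension $d\ge2$, the number of bits in the vector field that is necessary and sufficient for $L^1$ error $\varepsilon$ is $\varepsilon^{-\alpha}$, up to logarithms. Here $\alpha=\frac{4d-1}{6}$ for $r=1$, and $\alpha=\max\{\frac{d-1}{2r-2},\frac d{2r}\}$ for $r\ge2$. When $d\ge3$, ReLU networks attain this rate. For $r\ge3$, flows need polynomially fewer bits than any direct representation of the solution. For Lipschitz costs they need polynomially more.

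## 1 INTRODUCTION

A deep residual network can be modelled as the flow of a vector field, with time in the role of depth (E, 2017). Many families of flows are known to be dense in spaces of maps (Li et al., 2022; Ruiz-Balet and Zuazua, 2023). Density does not tell us when a flow is a better model than its competitors. For that we need a natural class of targets, the optimal rate of flows on it, and a comparison with other methods.

The paper *Rate of Approximation by Flows: A Case Study on the Eikonal Equation*, cited below as RAF, proposed such a class: the solutions of $|\nabla u|=f$ with a point source. Its architecture moves the input towards the source along a static vector field and outputs the integral of $f$ along the way. For strong solutions and a long enough time horizon, RAF bounds the error by a small power of the error in the vector field. Three questions remain. The first is the true rate. The second, raised in RAF, is what happens when characteristics cross. The third is whether it is ever cheaper to store the vector field than to store $u$.

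This paper answers all three. The main difficulty is that smoothness of $f$ does not pass to $u$. The optimal vector field jumps across the cut locus, whose geometry can be very complicated even for smooth $f$. We therefore encode nearly optimal paths, and only afterwards build a vector field from them.

Our contributions are as follows.

- We find the optimal rate of the flow hypothesis space, up to logarithms, for every dimension $d\ge2$ and every integer order of smoothness $r\ge1$ of the cost (Theorem 3.1). For $r\ge2$, crossing characteristics do not change the exponent.
- We show that in dimension $d\ge3$ the rate is attained by ReLU networks with weights in a fixed finite set.
- We compare flows with all direct representations of $u$ (Theorem 3.2). Flows are worse for $r=1$, no worse up to logarithms for $r=2$, and better for $r\ge3$.

## 2 RELATED WORK

**Approximation rates of flows** Li et al. (2022) and Ruiz-Balet and Zuazua (2023) estimate the time a controlled flow needs to approximate a given map. Cheng et al. (2026) identify the minimal time with a sub-Finsler distance. Guo (2026) determines the description length of all intermediate maps of a residual network generated by a regular vector field. In that problem the trajectories are prescribed and depend regularly on the input. Here they solve a global minimization problem and depend on the input discontinuously.

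**Bit complexity and Hamilton–Jacobi equations** Counting bits is a standard way to compare networks with other approximation methods (Bölcskei et al., 2019; Mao and Xu, 2026). Ancona et al. (2016) and Bianchini et al. (2020) estimate the metric entropy of solutions of Hamilton–Jacobi equations with Lipschitz initial data. DeVore and Lucier (1990) showed that high order approximability survives shock formation for one-dimensional conservation laws. Our upper bound is a statement of this kind for eikonal flows in any dimension.

**Feedback laws** The vector field in RAF is a feedback law. Kunisch and Vásquez-Varas (2023) bound the excess cost of a feedback by the square of its error when the value function is $C^1$, and prove $L^p$ results when it is semiconcave. These results do not determine how large the feedback model must be. Feng and Zhong (2023) separate policies from value functions for specially constructed Markov decision processes, under complexity-theoretic assumptions. Our separations are unconditional.

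**Borrowed techniques** Our table of characteristics is a sparse grid (Bungartz and Griebel, 2004), and Guo (2026) uses a similar count. The portals of Appendix B.3 follow an idea of Arora (1998). Álvarez-López et al. (2026) use the fact that generic segments are disjoint for $d\ge3$ to interpolate finite data by autonomous flows. The interpolation on subgrids in Appendix B.5 is due to Yarotsky (2018).

## 3 APPROXIMATION BY FLOWS

### 3.1 TARGET SPACE

Fix integers $d\ge2$ and $r\ge1$, and a number $M\ge2$. Let $\mathcal F_r$ be the set of $f\in W^{r,\infty}(\mathbb R^d)$ with $1\le f\le M$ whose partial derivatives of orders $1,\dots,r$ are bounded by $M$. Write $J_f(\gamma)=\int_\gamma f\,ds$ for the cost of a curve. The targets are

$$u_f(x)=\min\{J_f(\gamma):\gamma\text{ joins }x\text{ to }0\},\qquad f\in\mathcal F_r .$$

The function $u_f$ is the nonnegative viscosity solution of $|\nabla u|=f$ in $\mathbb R^d\setminus\{0\}$ with $u(0)=0$. We do not require it to be differentiable. We write $B_R$ for the closed ball of radius $R$ about $0$, and $B=B_1$.

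### 3.2 HYPOTHESIS SPACE

Let $W$ be a Lipschitz vector field, $T$ a time horizon and $\eta>0$ a stopping radius. Solve $\dot y=W(y)/|W(y)|$ with $y(0)=x$, and freeze $y$ when it reaches $B_\eta$ or a zero of $W$. The output is

$$\Gamma_f^{T,\eta}(W)(x)=\int_0^T\mathbf 1_{\{|y(t)|>\eta\}}\,f(y(t))\,dt .$$

This is the architecture of RAF, except that $W$ may have zeros. A trajectory frozen at a zero outside $B_\eta$ continues to accumulate cost. The worst-case error of a family $\mathcal W$ of vector fields is

$$\mathcal E^{T,\eta}(\mathcal W)=\sup_{f\in\mathcal F_r}\ \inf_{W\in\mathcal W}\ \|u_f-\Gamma_f^{T,\eta}(W)\|_{L^1(B)} .$$

We measure the size of $\mathcal W$ by $\log_2|\mathcal W|$, the number of bits that specify a member. Let $\mathcal W_N$ be the family of fields computed by ReLU networks on a directed acyclic graph with at most $N$ connections, with all weights and biases in $\{0,\pm\frac12,\pm1,\pm2\}$. Then $\log_2|\mathcal W_N|=O(N\log N)$.

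Throughout, $\varepsilon$ is sufficiently small. Constants $c,C>0$ depend only on $d,r,M$, and in upper bounds also on $T$. We write $a\lesssim b$ for $a\le Cb$, $a\asymp b$ for $a\lesssim b\lesssim a$, and $a\lessapprox b$ for $a\le Cb\log^C(1/\varepsilon)$.

### 3.3 APPROXIMATION RATE RESULT AND ITS CONSEQUENCES

**Theorem 3.1.** *Let*

$$\alpha=\frac{4d-1}{6}\quad\text{if }r=1,\qquad\qquad \alpha=\max\Big\{\frac{d-1}{2r-2},\ \frac{d}{2r}\Big\}\quad\text{if }r\ge2 .$$

*(i) If $T\ge M$, $\eta\le\varepsilon$ and $\mathcal E^{T,\eta}(\mathcal W)\le\varepsilon$, then $\log_2|\mathcal W|\ge c\,\varepsilon^{-\alpha}$.*

*(ii) For each $T\ge M+1$ there are $\eta\le\varepsilon$ and a family $\mathcal W$ with $\mathcal E^{T,\eta}(\mathcal W)\le\varepsilon$ and $\log_2|\mathcal W|\lessapprox\varepsilon^{-\alpha}$.*

*(iii) If $d\ge3$, one can take $\mathcal W=\mathcal W_N$ in (ii), with $N\lessapprox\varepsilon^{-\alpha}$.*

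*Proof idea.* For $r\ge2$ we store all characteristics from the source, minimizing or not, to accuracy about $\sqrt\varepsilon$. They depend regularly on their initial direction even after they cross. The difference between the costs of two characteristics is a line integral of the stored data, with an error proportional to their separation. This lets us select one whose excess cost is bounded by a second difference of $u_f$ at scale about $\sqrt\varepsilon$. By semiconcavity, that second difference has mean about $\varepsilon$. For $r=1$ the characteristic equation is not well posed, and we merge minimizers into a hierarchy of shared routes instead.

An averaging argument converts these paths into vector fields. For $d\ge3$ we also give an efficient conversion, by shifting the paths so that a point on a path reveals which path it is on. The lower bounds use perturbations of the distance function for $r\ge2$, and narrow winding channels of low cost for $r=1$. The full proof is in Appendix B. □

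To compare with other methods, let $N_{\rm dir}(\varepsilon)$ be the base-2 logarithm of the least number of $L^1(B)$ balls of radius $\varepsilon$ that cover $\{u_f:f\in\mathcal F_r\}$. This is the optimal number of bits for a *direct* representation, one whose output is determined by its stored parameters alone. Examples are adaptive finite elements, wavelets, and networks of any depth that take $x$ as their only input.

**Theorem 3.2.** *If $r\ge2$, then $N_{\rm dir}(\varepsilon)\gtrsim\varepsilon^{-\max\{\frac{d-1}{r},\frac d{r+1}\}}$. If $r=1$, then $N_{\rm dir}(\varepsilon)\lessapprox\varepsilon^{-\frac{d(2d+1)}{3d+3}}$.*

The first exponent is at least $\alpha$, and is strictly larger when $r\ge3$ or $r=d=2$. The second is strictly smaller than $\alpha$. Table 1 shows the case $d=3$.

| $r$ | 1 | 2 | 3 | 4 | 5 |
|---|---|---|---|---|---|
| Flows | $11/6$ | $1$ | $1/2$ | $3/8$ | $3/10$ |
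| Best direct representation | $\le7/4$ | $\ge1$ | $\ge3/4$ | $\ge3/5$ | $\ge1/2$ |

Table 1: The exponent of $1/\varepsilon$ in the number of bits, for $d=3$.

A flow evaluates $f$ as it runs, so it only has to store where to go. For large $r$ this gives error about $N^{-2r/d}$ with $N$ bits, while no direct method improves on $N^{-(r+1)/d}$. For Lipschitz costs, the paths can have bends that are expensive to store but have little effect on $u_f$, and the flow still has to follow them.

The constant in Theorem 3.1(i) does not depend on $T$, so a longer horizon cannot make up for a smaller family. RAF observes that its estimate has no curse of dimensionality with respect to $T$. Theorem 3.1 shows that the curse is present in the size of the vector field. For $r\ge2$ this already holds for strong solutions, because our lower bound uses no others.

## 4 LIMITATIONS AND FUTURE WORK

We have not determined the logarithmic factors or treated fractional smoothness. For $d=2$ we obtain the optimal rate, but we do not know whether $\mathcal W_N$ attains it. Theorem 3.2 gives only the one-sided bounds needed for the comparison. Finally, our results concern expressive power in continuous time. The constructed fields vary on scales much smaller than $\varepsilon$, and we make no claim about training them or integrating them with large steps.

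## REFERENCES

A. Álvarez-López, L. Liverani, E. Zuazua. Constructive interpolation and generalization rates for neural ODEs: a control perspective. arXiv:2606.00469, 2026.

F. Ancona, P. Cannarsa, K. T. Nguyen. Quantitative compactness estimates for Hamilton–Jacobi equations. *Arch. Ration. Mech. Anal.* 219, 2016.

S. Arora. Polynomial time approximation schemes for Euclidean traveling salesman and other geometric problems. *J. ACM* 45, 1998.

S. Basu, R. Pollack, M.-F. Roy. *Algorithms in Real Algebraic Geometry.* Springer, 2006.

S. Bianchini, P. Dutta, K. T. Nguyen. Metric entropy for Hamilton–Jacobi equation with uniformly directionally convex Hamiltonian. arXiv:2012.10577, 2020.

H. Bölcskei, P. Grohs, G. Kutyniok, P. Petersen. Optimal approximation with sparsely connected deep neural networks. *SIAM J. Math. Data Sci.* 1, 2019.

H.-J. Bungartz, M. Griebel. Sparse grids. *Acta Numerica* 13, 2004.

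J. Cheng, Q. Li, T. Lin, Z. Shen. Deep learning and the rate of approximation by flows. arXiv:2603.15363, 2026.

R. DeVore, B. Lucier. High order regularity for conservation laws. *Indiana Univ. Math. J.* 39, 1990.

W. E. A proposal on machine learning via dynamical systems. *Commun. Math. Stat.* 5, 2017.

G. Feng, H. Zhong. Rethinking model-based, policy-based, and value-based reinforcement learning via the lens of representation complexity. arXiv:2312.17248, 2023.

B. Guo. Transformation paths in residual networks and neural flows. arXiv:2612.41614, 2026.

K. Kunisch, D. Vásquez-Varas. Smooth approximation of feedback laws for infinite horizon control problems with non-smooth value functions. arXiv:2312.11981, 2023.

H. W. Lenstra. Integer programming with a fixed number of variables. *Math. Oper. Res.* 8, 1983.

Q. Li, T. Lin, Z. Shen. Deep learning via dynamical systems: an approximation perspective. *J. Eur. Math. Soc.*, 2022.

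T. Mao, J. Xu. Do neural networks really beat the curse of dimensionality? A bit-complexity view. arXiv:2608.01357, 2026.

N. Pippenger, M. Fischer. Relations among complexity measures. *J. ACM* 26, 1979.

RAF. Rate of approximation by flows: a case study on the eikonal equation. Manuscript.

D. Ruiz-Balet, E. Zuazua. Neural ODE control for classification, approximation, and transport. *SIAM Review* 65, 2023.

D. Yarotsky. Optimal approximation of continuous functions by very deep ReLU networks. *COLT*, 2018.

# A PROPERTIES OF THE EIKONAL EQUATION

We write $u=u_f$. This function is $M$-Lipschitz. The *regret* of a curve $\gamma$ from $x$ to $0$ is $R_f(\gamma)=J_f(\gamma)-u(x)$. Replacing a subarc from $p$ to $q$ by its chord shows that

$$\text{length of the subarc}\le M|p-q|+R_f(\gamma).\tag{1}$$

## A.1 CURVES AND FLOWS

**Lemma A.1.** *A curve $\gamma$ of length $l$ from $p$ to $q$ stays within distance $\sqrt{2l(l-|p-q|)}$ of a line through $p$ and $q$, and*

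$$J_f(\gamma)\ge J_f([p,q])+\tfrac12(l-|p-q|)-Cl^3 .$$

*Proof.* Use arclength. Let $e$ be the unit direction of the line, from $p$ to $q$, and let $\pi$ be the projection of $\gamma$ on it. The normal velocity has square at most $2(1-e\cdot\dot\gamma)$, and $\int(1-e\cdot\dot\gamma)=l-|p-q|$. Cauchy–Schwarz gives the first claim. Since $f\ge1$,

$$J_f(\gamma)\ge l-|p-q|+\int f(\gamma)\,e\cdot\dot\pi\ge l-|p-q|+J_f([p,q])-Cl\max|\gamma-\pi| .$$

The first claim and Young's inequality finish the proof. □

**Lemma A.2.** *Let $T\ge M$ and $x\in B$. For each $W$ there is a curve $\gamma_x$ from $x$ to $0$, independent of $f$, such that $J_f(\gamma_x)\le\Gamma_f^{T,\eta}(W)(x)+M\eta$ for all $f\in\mathcal F_r$. In particular $u-M\eta\le\Gamma_f^{T,\eta}(W)\le MT$ on $B$.*

*Proof.* If the trajectory reaches $B_\eta$ by time $T$, append a segment to $0$. Otherwise the output is at least $T\ge M\ge J_f([x,0])$, and we take $\gamma_x=[x,0]$. □

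## A.2 CHARACTERISTICS

Let $r\ge2$. Fix an integer $T_0\ge6M$ and set $\mathcal Z=\partial[-1,1]^d\times[0,T_0]$. For $z=(\theta,t)\in\mathcal Z$ define $X,P,A$ by

$$\partial_tX=P,\quad\partial_tP=(f\nabla f)(X),\quad\partial_tA=f(X)^2,\qquad(X,P,A)|_{t=0}=\Big(0,\ f(0)\frac{\theta}{|\theta|},\ 0\Big).$$

Then $|P|=f(X)$, and $A(z)$ is the cost of $X(\theta,\cdot)$ on $[0,t]$. Up to parametrization, these curves are the geodesics from $0$ of the metric $f^2|dx|^2$. Hence each $x\in B_6$ has a parameter $z_x$ with $X(z_x)=x$ and $A(z_x)=u(x)$. Put

$$E(x,z)=A(z)+P(z)\cdot(x-X(z)).$$

**Lemma A.3.**

*(a) Let $z=(\theta,t)$, and let $\xi$ be Lipschitz on $[0,t]$ with $\xi(0)=0$. The curve $X(\theta,\cdot)+\xi$, with endpoint $y$, costs at most $E(y,z)+C\int_0^t|\dot\xi|^2$. Consequently, for all $y$,*

$$u(y)\le E(y,z)+C\,|y-X(z)|^2/|X(z)| .\tag{2}$$

*(b) $E(x,z)-E(x,z')=\int_{z'}^z(x-X)\cdot dP$ along any Lipschitz path in $\mathcal Z$.*

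*(c) $|z-z'|\lesssim|X(z)-X(z')|+|P(z)-P(z')|+|A(z)-A(z')|$.*

*Proof.* (a) The cost of a curve is at most its action $\frac12\int(|\dot\gamma|^2+f(\gamma)^2)$. By Taylor's formula, the action of $X+\xi$ is

$$A(z)+\int_0^t\partial_s(P\cdot\xi)\,ds+O\Big(\int_0^t|\dot\xi|^2\Big)=E(y,z)+O\Big(\int_0^t|\dot\xi|^2\Big).$$

For (2), take $\xi$ linear and use $t\ge|X(z)|/M$.

(b) Apply the same expansion to $\xi=X(\theta',\cdot)-X(\theta,\cdot)$, and use $\partial_tA=P\cdot\partial_tX$. This gives $A(z')-A(z)=P(z)\cdot(X(z')-X(z))+O(|z-z'|^2)$. Thus $dA=P\cdot dX$ along the path, which implies (b).

(c) Let $e$ be the right side, and suppose $t\le t'$. Run both characteristics backwards for time $t$. By Gronwall's inequality, $(X,P)(\theta',t'-t)$ is within $Ce$ of $(X,P)(\theta,0)$, and $A(\theta',t'-t)\lesssim e$. Since $\partial_tA\ge1$, we get $t'-t\lesssim e$, and then $|\theta-\theta'|\lesssim e$. □

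**Lemma A.4.** *For $0<b<1$, let $\omega_b(x)=\max_{|v|\le b}\,(2u(x)-u(x+v)-u(x-v))$. Then $\int_{B_3}\omega_b\lesssim b^2$.*

*Proof.* By (2), at each $y\in B_6\setminus\{0\}$ the function $u$ is touched from above by a paraboloid of opening $C/|y|$. So for $4b\le|x|\le4$, the function

$$v\mapsto u(x)+P(z_x)\cdot v+C|v|^2/|x|-u(x+v)$$

is nonnegative and convex on $B_{2b}$. Its maximum on $B_b$ is therefore at most $2^d$ times its mean on $B_{2b}$. With $k$ the uniform probability density on $B_{2b}$, we obtain

$$\omega_b(x)\le2^{d+1}(u-u*k)(x)+Cb^2/|x| .$$

For $|x|<4b$ this follows from the Lipschitz bound on $u$. Integrate against a fixed smooth $\psi\ge\mathbf 1_{B_3}$ supported in $B_4$, and use $\int\psi(u-u*k)=\int u(\psi-\psi*k)=O(b^2)$. □

# B PROPOSITIONS AND PROOFS

In B.1–B.5, $\varepsilon$ is a power of $2^{-6}$, $\delta=\sqrt\varepsilon$, and $\eta=\varepsilon$. We prove that the error is $\lessapprox\varepsilon$. Running the construction at accuracy $\varepsilon/\log^C(1/\varepsilon)$ then gives the stated upper bounds. Every stored number has $O(\log(1/\varepsilon))$ binary digits.

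## B.1 ROUTERS

Let $G=\varepsilon\mathbb Z^d\cap B_2$. A *router* for $f$ is a Boolean circuit that describes polygons $\Pi_x$ from $x\in G$ to $0$, with vertices in $\varepsilon^2\mathbb Z^d$. Given $x$ and $k$, it outputs the number of edges and the $k$th vertex of $\Pi_x$. We require, for some $\Delta$ with $\delta\le\Delta\lessapprox\delta$:

- **(R1)** $\varepsilon^d\sum_{x\in G}R_f(\Pi_x)\lessapprox\varepsilon$.
- **(R2)** $R_f(\Pi_x)\le\Delta/\log(1/\varepsilon)$ for all $x$. If $|x|\ge\Delta$, every edge of $\Pi_x$ has length $\asymp\Delta$.

**Proposition B.1.** *Every $f\in\mathcal F_r$ has a router with $\lessapprox\varepsilon^{-\alpha}$ gates.*

It suffices to compute curves from $x\in G$ to $0$ with speed in $[\frac12,2M]$, mean regret $\lessapprox\varepsilon$ and maximal regret $\lessapprox\delta$. Indeed, take $\Delta=\delta\log^C(1/\varepsilon)$ with $C$ large. If $|x|<2M\Delta$, use the segment $[x,0]$. Otherwise sample the curve at equal time steps in $[\Delta,2\Delta]$ and round the vertices. By Lemma A.1 this adds $O(\Delta^2)$ to the regret, and (1) gives the edge lengths.

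We use three standard facts about computation.

- **(F1)** A multitape Turing machine running in time $S$ is simulated by a circuit with $O(S\log S)$ gates (Pippenger and Fischer, 1979). We hard-wire a table depending on $f$ as part of the input. By merge sort, a batch of $\lessapprox\varepsilon^{-\alpha}$ look-ups in a table of that size takes time $\lessapprox\varepsilon^{-\alpha}$.
- **(F2)** Consider a set defined by a first-order formula over the reals, with boundedly many variables and boundedly many rational polynomials of bounded degree. One can decide whether it is empty, and approximate one of its points within $2^{-k}$, in time polynomial in $k$ and the input length (Basu et al., 2006).
- **(F3)** For rational linear inequalities in a fixed number of unknowns, one can find an integer solution, or report that there is none, in polynomial time (Lenstra, 1983).

## B.2 PROOF OF PROPOSITION B.1 FOR $r\ge2$

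**Step 1: storing the characteristics.** Let $Y=(X,P)$. On each face of $\mathcal Z$, both $Y$ and $\partial_tY$ have bounded derivatives up to order $r-1$. Let $I_j$ be piecewise polynomial interpolation in $t$, of degree $r-1$, on the dyadic intervals of length $2^{-j}$. Set $I_{-1}=0$ and choose $2^J\asymp\delta^{-1/r}$. Then

$$Y=\sum_{j=0}^J(I_j-I_{j-1})Y+O(\delta).$$

For $j\ge1$ the operator $I_j-I_{j-1}$ annihilates functions that are constant in $t$. So the $\theta$-derivatives of order $r-1$ of the $j$th term are $O(2^{-j})$. Replace this term by its Taylor polynomials of degree $r-2$ in $\theta$, on dyadic cubes of side $h_j\asymp(2^j\delta)^{1/(r-1)}$, and round the coefficients. The error is $O(\delta)$, and the number of coefficients is $O(2^jh_j^{1-d})$. Up to constants, this bound is geometric in $j$. It is $\delta^{-(d-1)/(r-1)}$ at $j=0$ and $\delta^{-d/r}$ at $j=J$, so it is always $O(\varepsilon^{-\alpha})$.

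We have obtained a table of size $\lessapprox\varepsilon^{-\alpha}$ that defines $\tilde Y=(\tilde X,\tilde P)$ with

$$|\tilde Y-Y|\le\delta_1,\qquad \delta_1\asymp\delta\log(1/\varepsilon).$$

Let $h=h_0\gtrsim\delta$, and call the closed dyadic cubes of side $h$ in $\mathcal Z$ *cells*. On each cell $\tilde Y$ is a polynomial of bounded degree with oscillation $O(h+\delta_1)$, so its gradient is $\lessapprox1$. Its jumps between cells are at most $2\delta_1$.

**Step 2: comparing two characteristics.** Fix $x\in G$. Call $z$ a *candidate* if $|X(z)-x|\le3\delta_1$. Join candidates $z',z$ by $O(1)$ axis-parallel segments in $\mathcal Z$, of total length $O(|z-z'|)$. When they are on the same face, do so by changing one coordinate at a time. Define the Stieltjes integral

$$D(z,z')=\int_{z'}^z(x-\tilde X)\cdot d\tilde P .$$

Each piece of the path is assigned to a cell containing it, and at a jump we use the preceding value of $\tilde X$. By Lemma A.3(b) and integration by parts,

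$$D(z,z')-E(x,z)+E(x,z')=\int(X-\tilde X)\cdot d\tilde P+\int(\tilde P-P)\cdot dX+\big[(x-X)\cdot(\tilde P-P)\big]_{z'}^z .$$

There are $O(1+|z-z'|/h)$ jumps, so the variation of $\tilde P$ is $\lessapprox|z-z'|+\delta$. Hence, for a rational $\beta$ with $\delta_1\le\beta\lessapprox\delta$,

$$|D(z,z')-E(x,z)+E(x,z')|\le\beta(|z-z'|+\beta).\tag{3}$$

**Step 3: a tournament.** For a cell $Q$, let $Q_x=\{z\in Q:|\tilde X(z)-x|\le\delta_1\}$, using the polynomials of $Q$. If this set is nonempty, find $z\in Q_x$ such that

$$D(z,z')\le\beta(|z-z'|+\beta)\quad\text{for all }z'\in Q_x .$$

By (3), a minimizer of $E(x,\cdot)$ on $Q_x$ has this property. By (F2), we can compute in time $\lessapprox1$ a dyadic point of $Q$ within $\varepsilon$ of such a $z$. This point is a candidate, and it represents $Q$.

Now go up the tree of dyadic cubes, with $\mathcal Z$ as the parent of the unit cubes. The representative of a node is chosen by $O(1)$ knockout matches among those of its children. In a match, $z$ beats $z'$ if $D(z,z')\le0$, and loses otherwise.

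To bound the time, list the relevant cubes from the top down. Keep a cube of side $s$ only if $|\tilde X-x|\le Cs+3\delta_1$ at its center. This discards no cell with nonempty $Q_x$. Characteristics have speed at least $1$ and bounded acceleration, so each spends time $O(a)$ within distance $a$ of $x$. Thus $\lessapprox s^{1-d}$ cubes of side $s$ are kept. A match in such a cube crosses $O(s/h)$ cells. Each level therefore takes

$$\lessapprox s^{2-d}/h\le h^{1-d}\lesssim\varepsilon^{-\alpha}$$

operations and look-ups, in $O(1)$ batches. By (F1), the tournament needs $\lessapprox\varepsilon^{-\alpha}$ gates.

**Step 4: the winner is nearly optimal on average.** Let $z^0=z_x$, and let $z^1$ represent a cell containing $z_x$. For $i\ge1$, let $z^{i+1}$ be the candidate that knocks out $z^i$. This chain reaches the overall winner in $O(\log(1/\varepsilon))$ steps. By (3),

$$E(x,z^{i+1})\le E(x,z^i)+C\beta(|z^{i+1}-z^i|+\beta).$$

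Let $z^*$ be the member of the chain farthest from $z_x$, and let $R^*=\max_iE(x,z^i)-u(x)$. Summing gives $R^*\le\beta_1(|z^*-z_x|+\beta_1)$, where $\beta\le\beta_1\lessapprox\delta$.

We have $u(X(z^*))\le A(z^*)\le E(x,z^*)+C\delta_1$, so $|A(z^*)-u(x)|\lesssim\beta_1$. Put $p=P(z^*)-P(z_x)$. Lemma A.3(c) gives $|z^*-z_x|\lesssim|p|+\beta_1$. Therefore, for some $b\lessapprox\delta$ independent of $x$, with $b\ge\delta_1$,

$$R^*\le\tfrac12b|p|+b^2.\tag{4}$$

Suppose $|x|\ge Cb$ with $C$ large. Choose a unit vector $e$ with $p\cdot e=|p|$. Apply (2) to $(x+be,z_x)$ and to $(x-be,z^*)$, and add. This gives

$$b|p|\le\omega_b(x)+R^*+Cb^2/|x| .$$

Together with (4), we conclude that

$$R^*\le\omega_b(x)+Cb^2/|x| .\tag{5}$$

**Step 5: the curve.** Let $(\theta,t)$ be the winner, so that $t\gtrsim|x|$. Put $\hat X(s)=\int_0^s\tilde P(\theta,s')\,ds'$. Take the curve

$$s\mapsto\hat X(s)+\frac st\,(x-\hat X(t)),\qquad0\le s\le t,$$

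traversed backwards. A point on it is computed with $\lessapprox1/h\lesssim\varepsilon^{-\alpha}$ operations. The curve has the form $X(\theta,\cdot)+\xi$ with $|\dot\xi|\lesssim\delta_1/t$, so its speed lies in $[\frac12,2M]$. By Lemma A.3(a) and (5), its regret is at most $\omega_b(x)+Cb^2/|x|$.

This bound is $O(b)$ for every $x$ with $|x|\ge Cb$. Its mean over $G$ is $O(b^2)$, by Lemma A.4 and the fact that $\omega_b$ is $4M$-Lipschitz. For $|x|<Cb$ use $[x,0]$, which has regret $O(b^3)$ by Lemma A.1. □

## B.3 PROOF OF PROPOSITION B.1 FOR $r=1$

Put $\ell=\varepsilon^{1/3}$ and $w=\ell^2$, so that $\ell^3=\ell w=w^2/\ell=\varepsilon$. For each $y$, fix a minimizer $\gamma^y$ from $y$ to $0$, parametrized by arclength. Call a curve of length $O(\ell)$ *tight* if it costs at most $O(\varepsilon)$ more than its chord. By Lemma A.1, a tight curve is at most $O(\varepsilon)$ longer than its chord, and stays within $O(w)$ of the line containing it.

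**Step 1: detours.** Suppose that $t$ is at distance at least $\ell$ from both ends of the domain of $\gamma^y$, and that $|y'-\gamma^y(t)|\le\sqrt d\,w$. Let $H$ follow $\gamma^y$ until time $t-\ell$ and then go straight to $y'$. We claim that

$$J_f(H)+u(y')\le u(y)+C\varepsilon.\tag{6}$$

The arc from $p=\gamma^y(t-\ell)$ to $q=\gamma^y(t+\ell)$ is tight, so $y'$ is within $O(w)$ of the midpoint of $[p,q]$. Hence, using Lemma A.1 again,

$$J_f([p,y'])+J_f([y',q])\le J_f([p,q])+O(w^2/\ell+w\ell)\le u(p)-u(q)+C\varepsilon .$$

Since $u(y')\le J_f([y',q])+u(q)$, the claim follows.

**Step 2: portals.** A *portal of level $j\ge0$* is a point of $w\mathbb Z^d$ with some coordinate in $2^j\ell\mathbb Z$. Let $K$ be an integer exceeding $M\sqrt d+2$. By (1), a minimizer cannot stay in a cube of side $2^j\ell$ for longer than $M\sqrt d\,2^j\ell$.

If $|y|\ge K2^j\ell$, then $\gamma^y$ therefore passes within $\sqrt d\,w$ of a level-$j$ portal at some time in $[\ell,(K-1)2^j\ell]$. Step 1 gives a *hop* $H_j(y)$ to that portal. If $|y|<K2^j\ell$, let $H_j(y)=\gamma^y$. In both cases the hop has length $O(2^j\ell)$.

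For each level-$j$ portal $y\in B_{3M}$, store a polygon with step $\delta$ inscribed in $H_{j+1}(y)$. By Lemma A.1 it still satisfies (6). Only levels with $2^j\ell\lesssim1$ are needed. The number of stored vertices per level is

$$\lesssim\frac{w^{1-d}}{2^j\ell}\cdot\frac{2^j\ell}{\delta}=\varepsilon^{-(4d-1)/6}.$$

From a level-$0$ portal within $K\ell$ of $B_2$, successive hops reach $0$ with regret $O(\varepsilon\log(1/\varepsilon))$. By (6) and $|y|\le u(y)$, all portals visited lie in $B_{3M}$.

**Step 3: the first portal.** For $|x|<2K\ell$, the segment $[x,0]$ has regret $O(\varepsilon)$. For other $x\in B_2$, the hop $H_0(x)$ ends at a portal $y$ with $\ell/(2M)\le|x-y|\le K\ell$. By (6) and Lemma A.1,

$$J_f([x,y])+u(y)\le u(x)+C\varepsilon.\tag{7}$$

Let $y^+=\gamma^y(\ell)$. By (7), the segment $[x,y]$ followed by $\gamma^y|_{[0,\ell]}$ is tight. So the triangle $x,y,y^+$ has area $O(\ell w)$. Since $|y-y^+|\ge\ell/M$, the point $x$ is within $O(w)$ of the line through $y$ and $y^+$.

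For each level-$0$ portal $y\in B_3$ with $|y|\ge\ell$, store rounded values of $u(y)$ and $y^+$. Let $L_y$ be the resulting line, and define the tube

$$U_y=\{x:\ \ell/(2M)\le|x-y|\le K\ell,\ \operatorname{dist}(x,L_y)\le Cw\}.$$

For $x\in U_y$ with projection $x'$ on $L_y$, we have $J_f([x,y])=J_f([x',y])+O(\varepsilon)$. The integral of $f$ along $L_y$ has a Lipschitz derivative. It is therefore determined on the tube within $O(\varepsilon)$ by $O(\ell/\delta)$ samples at spacing $\delta$. Storing these takes another $O(w^{1-d}/\delta)$ numbers.

Given $x$, scan the tubes containing it and minimize the estimate of $J_f([x,y])+u(y)$. The chosen portal satisfies (7) with a larger constant. Go straight to it and follow the stored hops. This takes $O(\log(1/\varepsilon))$ scans of the table and gives regret $\lessapprox\varepsilon$ for every $x$. □

## B.4 PROOF OF THEOREM 3.1(ii)

Choose a set $\mathcal G\subset\mathcal F_r$ of smooth costs that is an $\varepsilon$-net in the uniform norm on $B_{T+1}$, with $\log|\mathcal G|\lesssim\varepsilon^{-d}$. Moving to a nearest member of $\mathcal G$ changes $u_f$ and $\Gamma_f^{T,\eta}(W)$ by $O(\varepsilon)$ on $B$. So it suffices to treat $\mathcal G$.

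Assign a router to each member, and group the members with the same router. By Proposition B.1, the logarithm of the number of groups is $\lessapprox\varepsilon^{-\alpha}$. Extend $\Pi_x$ to $x\in B$ by first moving to a nearest grid point.

Let $\mathcal C$ be a nonempty subset of one group, and let $\bar f$ be the average of its members. Let $\bar\gamma_x$ be the $\bar f$-minimizer from $x$, which is unique for almost every $x$. Cost is linear in $f$, so

$$\frac1{|\mathcal C|}\sum_{f\in\mathcal C}\int_BR_f(\bar\gamma_x)\,dx\le\frac1{|\mathcal C|}\sum_{f\in\mathcal C}\int_BR_f(\Pi_x)\,dx\lessapprox\varepsilon .$$

Regrets are nonnegative. Hence $\int_BR_f(\bar\gamma_x)\,dx\lessapprox\varepsilon$ for at least half of the $f\in\mathcal C$.

The metric $\bar f^2|dx|^2$ is smooth and complete, so its cut locus is closed and null. On the complement $\Omega$ of the cut locus and $0$, the function $u_{\bar f}$ is smooth. Its gradient descent lines are the curves $\bar\gamma_x$, and they stay in $\Omega$ until they reach $0$.

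Take a compact subset of $B\cap\Omega$ that omits measure at most $\varepsilon$ from $B$. Its trajectories, stopped at $B_\eta$, sweep out a compact subset of $\Omega$. Let $\psi\in C_c^\infty(\Omega)$ equal $1$ there, and set $W=-\psi\nabla u_{\bar f}$. By Lemma A.2, this one field has error $\lessapprox\varepsilon$ for at least half of $\mathcal C$.

Remove those costs and repeat. Each group is exhausted after at most $1+\log_2|\mathcal G|$ fields. □

## B.5 PROOF OF THEOREM 3.1(iii)

Let $d\ge3$, and take a router from Proposition B.1. Number the points of $\varepsilon\mathbb Z^d\cap[-2,2]^d$ lexicographically as $x_m$, $1\le m\le m_0\lesssim\varepsilon^{-d}$. We use the polygons $\Pi_m=\Pi_{x_m}$ with $x_m\in G$ and $|x_m|\ge\Delta$. The grid cubes omitted near $0$ have total measure $O(\Delta^d)=O(\varepsilon)$.

**Step 1: rational slopes.** Every subarc of $\Pi_m$ has length at most $C$ times the distance between its endpoints. For subarcs of length $\gtrsim\Delta$, this follows from (1) and (R2). In particular the angles at the vertices are bounded below, which gives the claim for shorter subarcs. We call this the *chord-arc property*.

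Parametrize each edge by the coordinate $y_i$ that changes most along it. Let every other coordinate move first with its slope rounded down to $\varepsilon\mathbb Z$, and then with that slope plus $\varepsilon$. Choose the switching value of $y_i$ so that the endpoint is unchanged. This value lies in $\varepsilon^2\mathbb Z$.

Each edge is thus replaced by at most $d$ edges. They have length at least $\varepsilon^2$, have vertices in $\varepsilon^3\mathbb Z^d$, and lie on lines

$$y_j=c_j+v_jy_i\quad(j\ne i),\qquad c_j\in\varepsilon^3\mathbb Z,\quad v_j\in\varepsilon\mathbb Z,\quad|c_j|\le C,\quad|v_j|\le2.\tag{8}$$

Velocities change by $O(\varepsilon)$. So the chord-arc property persists and the cost changes by $O(\varepsilon)$.

**Step 2: separating the polygons.** Put $\lambda=\varepsilon^{d+6}$. Translate the $m$th polygon by $m(\lambda,\lambda^2,\dots,\lambda^d)$, and call the result $\Pi_m'$. Comparing the lowest nonzero term with the rest shows:

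(∗) *A nonzero polynomial of degree at most $d$, with coefficients in $\varepsilon^3\mathbb Z$ of size $O(\varepsilon^{-d-2})$, has modulus at least $\varepsilon^3\lambda^d/2$ at $\lambda$.*

Take $y\in\Pi_m'$ and $y'\in\Pi_{m'}'$ with $m\ne m'$. As $d\ge3$, some nonzero integer vector $\nu$ of size $O(\varepsilon^{-2})$ is orthogonal to the two edges containing them. Then

$$\nu\cdot(y-y')\in\varepsilon^3\mathbb Z+(m-m')\sum_j\nu_j\lambda^j .$$

By (∗), $|y-y'|\ge\lambda^{d+1}$.

**Step 3: reading the label from the position.** Put $\rho=\lambda^{2d+4}$. Suppose $y$ is within $\rho$ of an edge of $\Pi'_m$ that came from the line (8). With $n_j=mv_j$,

$$|y_j-v_jy_i-c_j-m\lambda^j+n_j\lambda^i|\le3\rho\qquad(j\ne i).\tag{9}$$

Regard $m,c_j,v_j,n_j$ as independent unknowns. Impose the ranges in (8), together with $m\in\{1,\dots,m_0\}$, $n_j\in\varepsilon\mathbb Z$ and $|n_j|\le2m_0$. For given rational $y$ and given $i$, this is an integer linear program in $3d-2$ unknowns.

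Every solution has the correct $m$. To see this, let $(\hat m,\hat c,\hat v,\hat n)$ be the difference of two solutions. Since $d-1\ge2$, some nonzero integer vector $(\nu_j)_{j\ne i}$ of size $O(1/\varepsilon)$ is orthogonal to $\hat v$. By (9),

$$\Big|\nu\cdot\hat c+\hat m\sum_{j\ne i}\nu_j\lambda^j-(\nu\cdot\hat n)\lambda^i\Big|\lesssim\rho/\varepsilon .$$

By (∗), the polynomial on the left is zero, so $\hat m=0$.

Applying (F3) for each $i$ gives at most $d$ possible labels. For each of them we locate the edges near $y$ as follows. The original vertices with indices $k,k'$ are at distance $\asymp|k-k'|\Delta$. Bisect the range of indices repeatedly, keeping a block of $2^j$ indices only if its first vertex is within $C2^j\Delta$ of $y$. Only $O(1)$ blocks survive at each level.

Thus, for $y$ with $O(\log(1/\varepsilon))$ digits, a circuit with $\lessapprox\varepsilon^{-\alpha}$ gates finds all edges within $\rho$ of $y$.

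**Step 4: the vector field.** Put $\zeta=\rho^3$. Give each $y\in\zeta\mathbb Z^d$ a *waypoint* $a(y)$:

- Suppose $y$ is within $\rho$ of a shifted polygon, with vertices $a_0,\dots,a_n$. Let $k$ be the largest index with $\operatorname{dist}(y,[a_k,a_{k+1}])\le\rho$, and set $a(y)=a_{k+1}$.
- Otherwise let $x_m$ be a nearest point of the $\varepsilon$-grid. Let $a(y)$ be the first vertex of $\Pi'_m$, or $0$ if there is no such polygon.

Let $\bar a$ be the piecewise linear interpolant of $a$ on the standard triangulation of $\zeta\mathbb Z^d$. On $B_{3M}$ define

$$W(x)=\bar a(x)-x .$$

Note that $\bar a(x)$ is a convex combination of waypoints of grid points within $\sqrt d\,\zeta$ of $x$.

**Step 5: trajectories.** Consider initial points $x\in B$ in the grid cube centered at $x_m$, and let $a_0,\dots,a_n$ be the vertices of $\Pi_m'$. Discard $x$ if it is within $\sqrt\rho$ of $a_0$ or of the boundary of the cube. Also discard it if a point of $[x,a_0]$ at distance at least $\sqrt\rho$ from $a_0$ is within $2\rho$ of an edge of any shifted polygon.

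In the last case $x$ is within $O(\sqrt\rho)$ of a two-dimensional plane containing $a_0$ and that edge. There are $O(\varepsilon^{-2d-1})$ pairs of a cube and an edge. Since $d\ge3$, the discarded set has total measure $O(\varepsilon)$.

Let $x$ be retained. We may parametrize its trajectory by $\dot z=W(z)$. Let $g_k$ be the distance to $[a_k,a_{k+1}]$, and put $\rho_\pm=\rho\pm d\zeta$. At first $z$ moves straight towards $a_0$. It does so until $g_0=\rho_+$, which happens within $\sqrt\rho$ of $a_0$.

Next consider a passage from $g_k=\rho_+$ to $g_k=\rho_-$ during which all nearby waypoints are $a_k$ or $a_{k+1}$. Then $\bar a(z)\in[a_k,a_{k+1}]$, and convexity of $g_k$ gives $\dot g_k\le-g_k$. So the passage has duration and length $O(\zeta/\rho)=O(\rho^2)$. For $k=0$, the condition on the waypoints holds by Step 2 and the chord-arc property.

After the passage into $\{g_{k-1}\le\rho_-\}$, the point moves straight towards $a_k$. If $k<n$, it does so until $g_k=\rho_+$, because nonadjacent edges are at least $c\varepsilon^2$ apart. At that moment $|z-a_k|\lesssim\rho$, by the chord-arc property. Convexity along the straight part, which has length $\gtrsim\varepsilon^2$, gives $g_{k-1}(z)\lesssim\rho^2/\varepsilon^2$. Therefore all grid points within $\rho/2$ of $z$ have waypoint $a_k$ or $a_{k+1}$, and the next passage occurs as described.

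By induction, the trajectory follows $\Pi'_m$ until it enters $B_\eta$. It consists of straight pieces whose ends, apart from $x$, are within $2\sqrt\rho$ of successive vertices, joined by arcs of length $O(\rho^2)$. Its cost is at most $u(x)+R_f(\Pi_m)+C\varepsilon$. In particular its length is less than $T$. Now (R1) and Lemma A.2 give $\|u-\Gamma_f^{T,\eta}(W)\|_{L^1(B)}\lessapprox\varepsilon$.

**Step 6: the network.** Clamp the input of $\bar a$ to a fixed box containing $B_{3M}$, and rescale so that the grid is $\mathbb Z^d$. The nodal function of the triangulation is

$$\phi(s)=\big(1+\min(0,s_1,\dots,s_d)-\max(0,s_1,\dots,s_d)\big)_+ .$$

Split $\mathbb Z^d$ into its $4^d$ residue classes modulo $4$. We describe the class $4\mathbb Z^d$, the others being translates. Let $\Lambda$ be the triangle wave of period $4$ with $\Lambda(t)=t$ on $[-1,1]$. Then

$$\Phi(s):=\sum_{y\in4\mathbb Z^d}\phi(s-y)=\min\Big\{\phi(\Lambda(s_1),\dots,\Lambda(s_d)),\ \min_i\,(1-\operatorname{dist}(s_i,4\mathbb Z))_+\Big\}.$$

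Iterated tent maps compute $\Phi$ on the box with $\lessapprox1$ ReLU units.

The cubes $y+[-1,1]^d$, $y\in4\mathbb Z^d$, are separated by gaps. Binary search with ramps placed in the gaps computes the digits of $y$ exactly on each cube, and gives numbers in $[0,1]$ elsewhere. Feed these into the circuit for $a(y)$, with AND, OR and NOT implemented by $\min$, $\max$ and $t\mapsto1-t$.

If $b(s)$ is an output digit, then $\min\{\Phi,b\}=\Phi b$ everywhere, because $b\in\{0,1\}$ wherever $\Phi>0$. Summing these terms with their binary place values, over all digits and residue classes, gives $\bar a$ exactly. Each constant and scale factor can be built from the permitted weights with $\lessapprox1$ units. The network has $\lessapprox\varepsilon^{-\alpha}$ connections. □

## B.6 PROOF OF THEOREM 3.1(i)

If $W$ has error at most $\varepsilon$ for $f$, the curves of Lemma A.2 satisfy $\int_BR_f(\gamma_x)\,dx\le C_*\varepsilon$, with $C_*=1+M|B|$. These curves do not depend on $f$. So it suffices to find $2^{c\varepsilon^{-\alpha}}$ costs such that every pair $f\ne f'$ satisfies

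$$\int_B\ \inf_{\gamma:\,x\to0}\big(R_f(\gamma)+R_{f'}(\gamma)\big)\,dx>2C_*\varepsilon.\tag{10}$$

Below, $\kappa>0$ is a small constant, and $c,C$ do not depend on it until it is fixed. Fix a smooth $\chi:\mathbb R\to[0,1]$ supported in $(0,1)$ and equal to $1$ on $[\frac14,\frac34]$. Curves are parametrized by arclength, and $\dot\gamma_\perp$ is the component of $\dot\gamma$ orthogonal to $\gamma$.

**The case $r\ge2$.** Let $1/h$ be a large integer, and let $L\in\{1,h\}$. Take a maximal $4h$-separated set $\{\theta_k\}$ on the unit sphere. Take a smooth $\psi$ that equals $1$ near $0$ and vanishes on $[1,\infty)$. For signs $\sigma_{kl}$, $0\le l<1/L$, set

$$\varphi_\sigma(x)=\kappa Lh^r\sum_{k,l}\sigma_{kl}\,\psi\Big(\frac{|x/|x|-\theta_k|}{h}\Big)\,\chi\Big(\frac{4|x|-1}{L}-l\Big),\qquad u_\sigma=\tfrac32|x|+\varphi_\sigma,\qquad f_\sigma=|\nabla u_\sigma| .$$

There are $n\asymp h^{1-d}/L$ signs. We have $f_\sigma^2=\frac94+3\partial_{|x|}\varphi_\sigma+|\nabla\varphi_\sigma|^2$. The derivatives of order $j\le r$ of the last two terms are $O(\kappa h^{r-j})$ and $O(\kappa^2L^2h^{2r-2-j})$. Since $r\ge2$, it follows that $f_\sigma\in\mathcal F_r$ for small $\kappa$. The gradient descent lines of $u_\sigma$ reach $0$, so $u_\sigma=u_{f_\sigma}$.

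By the Varshamov–Gilbert bound, there are $2^{cn}$ sign vectors with pairwise Hamming distance at least $n/8$. Fix two of them, $\sigma$ and $\sigma'$. Put

$$V_\sigma=-\nabla u_\sigma/f_\sigma,\qquad g=|V_\sigma-V_{\sigma'}|,\qquad a=\kappa Lh^{r-1}.$$

Then $|V_\sigma+x/|x||\lesssim a$, and $g$ has Lipschitz constant $O(a/h)=O(\kappa)$. Up to $O(a^2)$, the tangential part of $V_\sigma-V_{\sigma'}$ is $-\frac23$ times the tangential gradient of $\varphi_\sigma-\varphi_{\sigma'}$. Hence $\int g^2\ge ca^2$.

Let $\gamma$ join $x$ to $0$, where $\frac12\le|x|\le1$, and let $R$ be the sum of its two regrets. We have

$$R_{f_\sigma}(\gamma)=\int_\gamma f_\sigma\,(1-V_\sigma\cdot\dot\gamma)\ge\tfrac12\int_\gamma|\dot\gamma-V_\sigma|^2 ,$$

so $R\ge\frac14\int_\gamma g^2$. Suppose $R\le a^2$. Then $\gamma$ has bounded length and $\int|\dot\gamma_\perp|\lesssim a$. Until $\gamma$ reaches radius $\frac14$, its direction $\gamma/|\gamma|$ therefore stays within $Ca$ of $x/|x|$. The Lipschitz bound on $g$ gives

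$$R\ge c\int_{1/4}^{1/2}g(sx/|x|)^2\,ds-C\kappa^2a^2 .$$

As $g\lesssim a$, this also holds when $R>a^2$, for small $c$. Integrate in $x$ and fix $\kappa$ small. The left side of (10) is then $\gtrsim L^2h^{2r-2}$.

Choose $h$ so that $L^2h^{2r-2}$ is a large constant multiple of $\varepsilon$. For $L=1$ this gives $n\asymp\varepsilon^{-(d-1)/(2r-2)}$. For $L=h$ it gives $n\asymp\varepsilon^{-d/(2r)}$.

**The case $r=1$.** Now let $1/\delta$ be a large integer, and put $w=\delta^{4/3}$. Take a maximal $w$-separated set $\{\theta_k\}$ on the unit sphere, and unit vectors $\nu_k\perp\theta_k$. For signs $\sigma_{kl}$, $0\le l<1/\delta$, define the *channels*

$$s\mapsto s\theta_k+\kappa\delta^2\sum_l\sigma_{kl}\,\chi\Big(\frac{4s-1}{\delta}-l\Big)\,\nu_k,\qquad s\ge0 .$$

Let $S_\sigma$ be their union, and let $f_\sigma=1+\min\{1,\operatorname{dist}(\cdot,S_\sigma)\}\in\mathcal F_1$. There are $n\asymp w^{1-d}/\delta$ signs. Define $f_0$ in the same way from the straight rays. Then $|f_\sigma-f_0|\le\kappa\delta^2$, and $f_\sigma=f_0$ outside $B_{5/8}$.

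Let $\frac78\le|x|\le1$. Let $v(x)$ be $\frac58$ plus the least $f_0$-cost of reaching $B_{5/8}$ from $x$.

*An upper bound for the solution.* Consider a point of radius at least $\frac34$ at small distance $D$ from a ray. It can join the ray by a segment that lowers its radius by $\sqrt D$, at cost $\sqrt D+O(D^{3/2})$. Taking $D\lesssim w$ shows that $v(x)\le|x|+C\delta^2$.

Consequently a minimizer for $v(x)$ has $\int(f_0-1)\le C\delta^2$. It contains a point $y$ with $|y|\ge\frac34$ within $C\delta^2$ of a ray, and reaches $y$ at cost at most $v(x)-|y|$. Join the ray from $y$ and follow the channel, whose slope relative to the ray is $O(\kappa\delta)$. This gives

$$u_{f_\sigma}(x)\le v(x)+C\delta^3+C\kappa^2\delta^2.\tag{11}$$

*Good curves meet few channels.* Let $\gamma$ join $x$ to $0$, and suppose that $R=R_{f_\sigma}(\gamma)+R_{f_{\sigma'}}(\gamma)\le\delta^2$. By (11),

$$C\delta^2\ge J_{f_0}(\gamma)-|x|\ge\int_\gamma\Big(f_0-1+\tfrac12|\dot\gamma_\perp|^2\Big)\ge\int_\gamma\sqrt{f_0-1}\;|\dot\gamma_\perp| .$$

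A curve of diameter $w$ on the sphere has length at least $w/4$ outside the balls of radius $w/4$ about the $\theta_k$. So while $|\gamma|\ge\frac14$, each displacement of $\gamma/|\gamma|$ by $w$ contributes at least $cw^{3/2}=c\delta^2$ to the last integral. Until $\gamma$ reaches radius $\frac14$, its direction therefore stays within $C_0w$ of $x/|x|$, where $C_0$ is independent of $\kappa$.

*One curve cannot follow both systems of channels.* Call $l$ *split at $x$* if $\sigma_{kl}\ne\sigma'_{kl}$ for all $k$ with $|\theta_k-x/|x||\le(C_0+1)w$. Let $q(x)$ be the fraction of indices that are split at $x$.

Suppose $l$ is split, and $y$ is a point of this initial part of $\gamma$ with $(4|y|-1)/\delta-l\in[\frac13,\frac23]$. Near $y$, the two versions of each channel are parallel and $2\kappa\delta^2$ apart, while different channels are $\gtrsim w$ apart. Hence $f_\sigma(y)+f_{\sigma'}(y)\ge2+\kappa\delta^2$. It follows that

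$$J_{f_\sigma}(\gamma)+J_{f_{\sigma'}}(\gamma)\ge2v(x)+c\kappa\delta^2q(x).$$

By (11),

$$R\ge c\kappa\delta^2q(x)-C\kappa^2\delta^2-C\delta^3.\tag{12}$$

This inequality is trivial when $R>\delta^2$, so it holds for every curve.

*Choice of signs.* For independent uniform $\sigma,\sigma'$, let $Q=\int_{7/8\le|x|\le1}q(x)\,dx$. Only $O(1)$ channels enter the definition of a split index, so $\mathbb EQ\ge c$. Changing one sign changes $Q$ by $O(w^{d-1}\delta)=O(1/n)$. McDiarmid's bounded differences inequality gives $\mathbb P(Q<c/2)\le e^{-c'n}$. By a union bound, there are $\lfloor e^{c'n/3}\rfloor$ sign vectors with $Q\ge c/2$ for every pair.

Integrate (12) and fix $\kappa$ small. The left side of (10) is then $\gtrsim\delta^2$. Taking $\delta^2$ to be a large constant multiple of $\varepsilon$ gives $n\asymp\varepsilon^{-2(d-1)/3-1/2}=\varepsilon^{-(4d-1)/6}$. □

## B.7 PROOF OF THEOREM 3.2

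For $r\ge2$, the $2^{cn}$ functions $u_\sigma$ chosen in B.6 are pairwise at $L^1(B)$ distance $\gtrsim Lh^r$. Take $Lh^r$ to be a large constant multiple of $\varepsilon$. Then $n\asymp\varepsilon^{-(d-1)/r}$ for $L=1$, and $n\asymp\varepsilon^{-d/(r+1)}$ for $L=h$.

For $r=1$ we use the notation of B.3. By Step 3 there,

$$u(x)=\min_{y:\,x\in U_y}\big(J_f([x,y])+u(y)\big)+O(\varepsilon)\qquad\text{for }2K\ell\le|x|\le1 .$$

On the remaining ball we approximate $u$ by $0$, with $L^1$ error $O(\ell^{d+1})=O(\varepsilon)$.

Store $u(y)$ and $L_y$ as before, but sample the integrals along $L_y$ only at spacing $s\le\ell$. In addition, store $f$ on a grid of spacing $\varepsilon/s$ in $B_3$. This grid determines $f$ within $O(\varepsilon/s)$, and hence determines the integral over any segment of length at most $s$ within $O(\varepsilon)$. So $u$ is recovered within $O(\varepsilon)$ in $L^1(B)$ from $O(w^{1-d}/s+(s/\varepsilon)^d)$ numbers. The choice $s=\varepsilon^{(d+2)/(3d+3)}$ makes both terms equal to $\varepsilon^{-d(2d+1)/(3d+3)}$. □
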